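# On the oracle complexity of gray-box piecewise linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank, Walther, Fiege and Bosse proposed minimizing piecewise linear functions through a gray-box interface. It supplies a function value, a directionally active gradient, and the distance to the next kink along a ray. We ask how many calls are needed to find an exact Clarke stationary point of such a function plus a proximal term. The function is known only to have an abs-normal form with $n$ variables, $s$ absolute values and arbitrary real coefficients. We count calls only and allow unrestricted exact computation between them.

We show that $O(\min(n,s)^2s^3)$ calls suffice deterministically, without convexity or nondegeneracy, although there may be $2^s$ pieces. If the proximal term is absent, the result may instead be a ray of unbounded descent. Conversely, $\Omega(s^3)$ calls are necessary, even for convex functions of one variable and randomized methods. The complexity is therefore $\Theta(s^3)$ in every fixed dimension. Without the distance to the next kink, no bound in terms of $n$ and $s$ exists. For convex functions with a positive proximal term, however, polynomially many function values suffice.

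**Keywords**

Oracle complexity, Piecewise linearity, Abs-normal form, Clarke stationarity, Halving algorithm

## 1 Motivation, background, and notation

A short program can define a piecewise linear (PL) function with exponentially many pieces. Griewank, Walther, Fiege and Bosse [8] argued that such a function should be accessed through a *gray box*. This interface adds a directionally active gradient and a critical step multiplier to the function value. They built a bundle method on it and stated finite convergence for convex objectives. Their bound for computing a single descent direction is $3^s$, where $s$ is the number of absolute values in the program. The later active signature method [7] finds local minimizers in finitely many steps under a kink qualification, but it reads the coefficients of the program.

Black boxes are usually judged by the number of calls needed to solve a problem [18]. We ask the same of the gray box: *can an exact stationary point be found with a number of calls that is polynomial in the size of the hidden program, whatever its coefficients are?*

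Known oracle bounds do not answer this. Those for exact convex minimization depend on size bounds for rational data or solutions [9, 12], or on condition numbers [5]. For general nonconvex Lipschitz functions, getting close to a nearly stationary point can take exponentially many local queries [15]. Polynomial bounds are available for the relaxed notion of Goldstein stationarity and depend on two tolerances [14, 20].

The closest result known to us is due to Komargodski, Naor and Yogev [13]. They showed that a total search problem with short certificates needs only polynomially many queries if its input has a short description in bits. Their proof belongs to the tradition of the halving algorithm of learning theory [10, 16]. We also use halving, but our class of functions is a continuum.

### Lessons from a steep ramp

Consider a function of one variable that decreases up to a point $\alpha$, climbs steeply on a tiny interval $[\alpha,\beta]$, and then increases slowly. Two absolute values suffice to write it down. A local query outside $[\alpha,\beta]$ tells us only on which side we are. So the number of local queries needed to find $\alpha$ is unbounded, and halving fails for this class.

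The critical multiplier, in contrast, finds $\alpha$ at once. It replaces an inequality for an unknown coefficient by an equation. Algebraic equations are much better behaved than inequalities in online learning, see [4], because each new one lowers a dimension. Our task is to arrange the search in $\mathbb R^n$ so that every wrong forecast yields a new equation.

### Content and organization of the paper

Section 2 fixes the oracle model. It also shows that local information alone is insufficient, and that local minimizers can require exponentially many calls. Section 3 constructs queries that depend algebraically on a few pieces of the objective. Section 4 introduces weights for algebraic sets of coefficients.

Section 5 proves the main result: $O(\min(n,s)^2s^3)$ calls give a stationary point or, without a proximal term, possibly a ray of unbounded descent. Section 6 treats convex functions with a positive proximal term, using function values only. Section 7 proves the lower bound $\Omega(s^3)$, and Section 8 concludes. All bounds concern calls. We make no claim about running time.

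### Notation and theoretical background

For $n,s\ge1$ let $\mathcal F(n,s)$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with an abs-normal form

$$z=c+Zx+L|z|,\qquad f(x)=\gamma+a^\top x+b^\top|z|, \tag{1}$$

where $z\in\mathbb R^s$ and $L$ is strictly lower triangular. We collect the coefficients in $\theta\in\mathbb R^p$, so that $p=O(s(n+s))$. Any program with affine operations and at most $s$ absolute values, binary maxima and binary minima has this form. The objective is

$$\hat f(x)=f(x)+\tfrac q2\|x\|^2,\qquad q\ge0 .$$

For $\sigma\in\{\pm1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$ put

$$z_\sigma(x;\theta)=(I-L\Sigma)^{-1}(c+Zx),\qquad f_\sigma(x;\theta)=\gamma+a^\top x+b^\top\Sigma z_\sigma(x;\theta).$$

These functions are affine in $x$. Their coefficients are polynomials in $\theta$ of degree at most $s+1$. Since (1) determines $z$ uniquely,

$$\sigma_iz_{\sigma,i}(x)\ge0\ \text{ for all } i\quad\Longrightarrow\quad f(x)=f_\sigma(x). \tag{2}$$

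Every $x$ satisfies the premise for some $\sigma$, namely for any $\sigma$ with $|z(x)|=\Sigma z(x)$.

A *piece* of $f$ is an affine function that agrees with $f$ on a nonempty open set. Every piece is one of the $f_\sigma$. The set $\partial^Lf(x)$ consists of the gradients of those pieces for which $x$ lies in the closure of such an open set. The Clarke generalized gradient is $\partial f(x)=\operatorname{conv}\partial^Lf(x)$. A point $v$ is *stationary* if $0\in\partial f(v)+qv$.

We use two standard counting results.

**Sign patterns** [17, Thm. 6.2.1]. For $M\ge p\ge2$, any $M$ real polynomials of degree at most $\Delta$ have at most $(50\Delta M/p)^p$ sign vectors on $\mathbb R^p$.

**Bézout's inequality** [11]. Let $W\subset\mathbb C^p$ be an irreducible variety, and let $P$ be a polynomial of degree at most $\delta$ that does not vanish identically on $W$. Then the irreducible components of $W\cap\{P=0\}$ have dimension $\dim W-1$, and their degrees sum to at most $\delta\deg W$.

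## 2 The gray-box interface and its limits

A *call* at $(x,d)$ with $d\ne0$ returns

1. the value $f(x)$;
2. a gradient $g\in\partial^Lf(x)$ with $g^\top d=f'(x;d)$;
3. the critical multiplier
$$\hat\tau=\sup\{\tau>0: f(x+td)=f(x)+tg^\top d\ \text{ for } 0\le t\le\tau\}\in(0,\infty].$$

We call $\ell(y)=f(x)+g^\top(y-x)$ the *returned piece*. If several gradients qualify, an adversary may choose among them.

This is the interface of [8, Sect. 2], in which $\hat\tau$ marks the next kink of $f$ itself. Coefficients, signatures and other sign changes of $z$ are not disclosed. A method knows $n$, $s$ and $q$, and it may compute anything from the answers it has received.

We first show that the third item cannot be dropped.

**Proposition 2.1 (Local information is insufficient).** *Let $q\ge0$, and let an oracle return only the germ of $f$ at the query point. No method with a bounded number of calls finds a stationary point for every $f\in\mathcal F(1,2)$ that has one. This also holds for randomized methods with any fixed positive success probability.*

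*Proof.* For $0<\alpha<\beta<1$, let $f(x)=-(q+1)x$ for $x\le\alpha$ and $f(x)=x+1$ for $x\ge\beta$, with $f$ affine in between. Then $\alpha$ is the only stationary point. Choose $\alpha$ uniformly in $(0,\frac12)$ and put $\beta=\alpha+\eta$, where $\eta<\frac12$.

Fix a deterministic method with at most $k$ calls. As long as no call hits $[\alpha,\beta]$, each call has only two possible answers. Fewer than $2^{k+1}$ points can occur as calls or outputs along these sequences of answers. Success requires one of these points to lie in $[\alpha,\beta]$, which has probability at most $2^{k+2}\eta$. Now let $\eta\to0$. Averaging extends the conclusion to randomized methods. □

Even with the full interface, stationarity cannot be replaced by local minimality in our upper bound.

**Proposition 2.2 (Local minimizers are expensive).** *For $q>0$, every deterministic method that finds a local minimizer of $\hat f$ for all $f\in\mathcal F(n,2n)$ needs at least $2^n-1$ calls in the worst case.*

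*Proof.* For $\omega\in\{\pm1\}^n$ let $O_\omega$ be the open orthant containing $\omega$, and put

$$f_\omega(x)=\|x\|_1-\tfrac32\max\{0,\ 2n\min_i\omega_ix_i-\|x\|_1\}.$$

Then $f_\omega\ge-\frac12\|\cdot\|_1$, with equality along the ray through $\omega$. Near every nonzero point outside $O_\omega$ we have $f_\omega=\|\cdot\|_1$. Hence all local minimizers of $\hat f_\omega$ lie in $O_\omega$.

Answer each call $(x,d)$ as for $\|\cdot\|_1$, with the gradient of an orthant whose closure contains $x+td$ for small $t>0$. The sign vector of $x+td$ is constant and nonzero for $0<t<\hat\tau$. If it differs from $\omega$, then $f_\omega=\|\cdot\|_1$ near this open segment.

In that case a finite $\hat\tau$ also marks a kink of $f_\omega$. Indeed, if $x+\hat\tau d\ne0$, the two functions agree near that point. If $x+\hat\tau d=0$, the slope jumps from $-\|d\|_1$ to at least $-\frac12\|d\|_1$. So each answer is valid for all but at most one $\omega$, and after fewer than $2^n-1$ calls two orthants remain possible. □

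## 3 Anchors and probes

Call a list $T=(\ell_0,\dots,\ell_k)$ of affine functions *independent* if the vectors $\nabla\ell_i-\nabla\ell_0$, $1\le i\le k$, are linearly independent. Put

$$A(T)=\{x:\ell_0(x)=\dots=\ell_k(x)\}.$$

The *anchor* $v(T)$ is the minimizer over $A(T)$ of $\ell_0+\frac q2\|\cdot\|^2$ if $q>0$, and of $\|\cdot\|^2$ if $q=0$. The critical multiplier lets us move from any point to an anchor without increasing the objective.

**Algorithm 3.1 (Sliding to an anchor).**

```
Slide(x)    // Precondition: x ∈ R^n
call at x with any direction, obtaining ℓ0;  T = (ℓ0)
do
{ if q > 0 or ℓ0 is constant on A(T):  d = v(T) − x,  τ̄ = 1
  else:  d = −(gradient of ℓ0 restricted to A(T)),  τ̄ = ∞
  if d = 0: return T
  call at (x,d), obtaining ℓ and τ̂
  if ∇ℓᵀd = ∇ℓ0ᵀd:
  { if τ̂ ≥ τ̄ = 1: return T
    if τ̂ = τ̄ = ∞: stop, f is unbounded below on the ray x + R₊d
    x = x + τ̂ d;  call at (x,d), obtaining ℓ
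  }
  append ℓ to T
}
```

**Lemma 3.2 (Sliding).** *Algorithm 3.1 makes at most $2n+1$ calls. Either $q=0$ and it finds a ray of unbounded descent, or it returns an independent list $T$ of returned pieces. In the latter case the answers imply $f(v(T))=\ell_0(v(T))$, and $\hat f(v(T))$ is at most the value of $\hat f$ at the starting point.*

*Proof.* We maintain that $T$ is independent, $x\in A(T)$ and $f(x)=\ell_0(x)$. The function $\ell_0+\frac q2\|\cdot\|^2$ does not increase along $x+[0,\bar\tau)d$, and we move only while $f=\ell_0$. This gives the assertions at the exits.

An appended piece satisfies $\ell(x)=f(x)=\ell_0(x)$ and $(\nabla\ell-\nabla\ell_0)^\top d\ne0$. After a move, the inequality holds by the maximality of $\hat\tau$. Since $d$ is parallel to $A(T)$, the extended list is independent. Each pass uses at most two calls. After $n$ extensions $A(T)$ is a point, so $d=0$. □

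Next we choose the directions to be tried at $v=v(T)$. Let $J=n4^{s+1}$ and

$$\zeta_j=\tfrac1n(t,t^2,\dots,t^n)\quad\text{with } t=j/J,\quad 1\le j\le J .$$

Thus $\|\zeta_j\|\le1$. Let $B$ be a list of affine functions $\ell$ whose vectors $\nabla\ell+qv$ are linearly independent, and let these vectors be the columns of $U$. For one more affine function $\ell_*$ put

$$d=-\bigl(1+\|\nabla\ell_*+qv\|^2\bigr)\,U(U^\top U)^{-1}\mathbf 1+\zeta_j . \tag{3}$$

If $B$ is empty, we omit $\ell_*$ and put $d=\zeta_j$. We call $(v,d)$ the *probe* with *description* $(T,B,\ell_*,j)$. Besides $T$, a description involves at most $n+1$ affine functions.

A direction $d\neq0$ *separates* a set $H$ of affine functions if distinct gradients of members of $H$ have distinct inner products with $d$.

**Lemma 3.3 (Enough probes).** *Let $|H|\le2^{s+1}$, and let $G\subset H$ satisfy $0\notin\operatorname{conv}\{\nabla\ell+qv:\ell\in G\}$. Then some probe $(v,d)$ with $B$ and $\ell_*$ taken from $G$ separates $H$ and satisfies $(\nabla\ell+qv)^\top d<0$ for all $\ell\in G$.*

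*Proof.* If $G$ is empty, take $B$ empty. Otherwise consider the polyhedron

$$\{e:(\nabla\ell+qv)^\top e\le-1\ \text{ for all }\ell\in G\}.$$

It is nonempty by the separation theorem. A minimal face has the form $\{e:U^\top e=-\mathbf 1\}$ for a suitable list $B$ from $G$, so the polyhedron contains $-U(U^\top U)^{-1}\mathbf 1$. Choose $\ell_*\in G$ to maximize $\nu=\|\nabla\ell_*+qv\|$. For every $j$ and every $\ell\in G$, formula (3) gives

$$(\nabla\ell+qv)^\top d\le-(1+\nu^2)+\nu<0 .$$

In either case, for $g\ne g'$ the expression $(g-g')^\top d$ is a nonconstant polynomial of degree at most $n$ in $j$. There are fewer than $2\cdot4^s$ pairs of gradients in $H$. They exclude fewer than $J$ values of $j$. □

A *labelled description* is obtained by replacing each affine function in a description by a signature $\sigma\in\{\pm1\}^s$. It is evaluated at $\theta$ by substituting $f_\sigma(\cdot\,;\theta)$ for $\sigma$. The next lemma is what removes hidden thresholds like the ramp. The counting by sign patterns follows Goldberg and Jerrum [6].

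**Lemma 3.4 (Sign classes).** *There is a partition of $\mathbb R^p$ into $2^{O(nsp)}$ classes with the following property. Suppose that a labelled description evaluates to the same valid description, with probe $(v,d)$, at all $\theta$ in a subset $X$ of one class. Then there is a single $\rho\in\{\pm1\}^s$ such that*

$$f(v;\theta)=f_\rho(v;\theta),\qquad f'(v;d;\theta)=\nabla f_\rho(\theta)^\top d\qquad\text{for all }\theta\in X .$$

*Proof.* The anchor is the orthogonal projection onto $A(T)$ of $-\nabla\ell_0/q$, or of $0$ if $q=0$. By Cramer's rule it is a polynomial vector of degree $O(n)$ in the coefficients of $T$, divided by a positive Gram determinant. Apply Cramer's rule again to (3). For each labelled description, $v(\theta)$ and $d(\theta)$ then become polynomial vectors divided by a common polynomial $D(\theta)$. All degrees are $O(n^2s)$, and $D$ is positive wherever the description is valid.

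Partition $\mathbb R^p$ by the signs of the polynomials

$$D(\theta)\,z_{\rho,i}(v(\theta);\theta),\qquad D(\theta)\,\nabla z_{\rho,i}(\theta)^\top d(\theta), \tag{4}$$

taken over all labelled descriptions, all $\rho$ and all $i$. There are at most $(n+1)^2\,2^{s(2n+2)}J$ labelled descriptions, and hence $2^{O(ns)}$ polynomials. The sign pattern bound gives $2^{O(nsp)}$ classes.

Fix one $\theta\in X$. Since $z$ is PL, some $\rho$ satisfies $\rho_iz_{\rho,i}(v+td;\theta)\ge0$ for all $i$ and all small $t\ge0$. This condition depends only on the signs in (4), so it holds throughout $X$. Now apply (2). □

## 4 Weighted hypotheses

Put $\delta=(s+1)2^s$. A *hypothesis* is a pair $h=(\Theta,W)$, where $\Theta$ is a class from Lemma 3.4 and $W\subset\mathbb C^p$ is a nonempty irreducible variety. It *covers* the vectors in $\Theta\cap W$. Its *weight* is

$$w(h)=\deg W\cdot(2\delta)^{\dim W}\ \ge1 .$$

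We say that $h$ *knows* a real affine function $\ell$ if, for some $\sigma$, we have $f_\sigma(\cdot\,;\theta)=\ell$ for all $\theta\in W$. A hypothesis knows at most $2^s$ functions.

We identify a statement about $f$ with the set $S\subset\mathbb R^p$ of coefficient vectors for which it holds. The statement *surprises* $h$ if some polynomial $P$ of degree at most $\delta$ vanishes on $\Theta\cap W\cap S$ but not on all of $W$. Otherwise $h$ *expects* the statement.

A statement that implies a surprising one is itself surprising. If $\Theta\cap W\cap S$ is empty, then $P=1$ shows that $S$ surprises $h$.

**Lemma 4.1 (Basic properties).**

*(i) If $S$ surprises $h$, then $\Theta\cap W\cap S$ is covered by hypotheses of smaller dimension and of total weight at most $w(h)/2$.*

*(ii) If $h$ does not know $\ell$, then the statement "$\ell$ is a piece of $f$" surprises $h$.*

*(iii) If $h$ knows all functions in $T$, then it expects "$f(v(T))=y$" for at most one $y$. If it knows all functions in the description of a probe $(v,d)$, then it expects "$f'(v;d)=y$" for at most one $y$.*

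*Proof.* (i): Pair $\Theta$ with the irreducible components of $W\cap\{P=0\}$. By Bézout's inequality their total weight is at most $\delta\deg W\,(2\delta)^{\dim W-1}=w(h)/2$.

(ii): For each $\sigma$ choose a coefficient of $f_\sigma-\ell$ that does not vanish identically on $W$. The product of these $2^s$ polynomials has degree at most $\delta$. It does not vanish identically on $W$, because $W$ is irreducible. It does vanish at every $\theta$ for which $\ell$ is a piece.

(iii): For the first assertion use any probe with $B$ empty. Label each function in the description by a signature through which $h$ knows it, and apply Lemma 3.4 with $X=\Theta\cap W$. The polynomial $f_\rho(v;\cdot)-y$ has degree at most $s+1$ and vanishes at each $\theta\in X$ with $f(v;\theta)=y$. If $h$ expects this value, the polynomial must vanish on all of $W$, which determines $y$. The same argument applies to $\nabla f_\rho(\cdot)^\top d-y$. □

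A *population* $\mathcal P$ is a finite list of hypotheses. Fractions of a population are always measured by weight. The initial population consists of all $(\Theta,\mathbb C^p)$ and has weight

$$w_0\le2^{O(nsp)}(2\delta)^p=2^{O(nsp)} . \tag{5}$$

Let $S$ now be the set of $\theta$ for which all answers received so far are valid. The operation **Update** replaces hypotheses that are surprised by $S$ according to Lemma 4.1(i), until none is left. It terminates because dimensions decrease. It has three properties.

- The population continues to cover $S$, so its weight is at least $1$.
- If the fraction $\lambda$ was surprised, the total weight shrinks at least by the factor $1-\lambda/2$.
- Afterwards every hypothesis knows all returned pieces and expects all consequences of the answers.

## 5 Finding a stationary point of a PL function with proximal term

Our method jumps to the lowest anchor that at least half of the population believes in. There it tests either a forecast descent direction or a forecast certificate of stationarity.

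Call $(T,y)$ *supported* if at least half of $\mathcal P$ knows all functions in $T$ and expects $f(v(T))=y$. By Lemma 4.1(iii) there are only finitely many supported pairs. There is at least one after a slide and an update.

Choose a supported pair that minimizes $y+\frac q2\|v(T)\|^2$. Put $v=v(T)$, and let $\mathcal P'$ be the list of its supporters. With $\varepsilon=1/(4n+4)$ define:

- $H_0$, the affine functions known by at least the fraction $1-\varepsilon$ of $\mathcal P'$;
- $H_1\supset H_0$, the affine functions known by at least half of $\mathcal P'$;
- $\mathcal D$, the directions that separate $H_1$ and belong to a probe $(T,B,\ell_*,j)$ with $B$ and $\ell_*$ taken from $H_0$.

Each hypothesis knows at most $2^s$ functions, so $|H_1|\le2^{s+1}$. Lemma 3.3 with $G=\emptyset$ shows that the finite set $\mathcal D$ is nonempty.

A *forecast* for $d\in\mathcal D$ is a function $\ell_d\in H_0$ such that at least half of $\mathcal P'$ expects $f'(v;d)=\nabla\ell_d^\top d$. We fix one whenever it exists.

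**Algorithm 5.1 (Halving with anchors).**

```
GrayMin(n, s, q)    // Precondition: f ∈ F(n,s), q ≥ 0
P = initial population;  Slide(0);  Update
do
{ determine (T,y), v, P', H0, H1, D and the forecasts
  A: if some d ∈ D has no forecast:
       call at (v,d)
  B: else if some d ∈ D has (∇ℓ_d + qv)ᵀd < 0:
       call at (v,d)
       if f̂'(v;d) < 0: choose t > 0 with f̂(v+td) < f̂(v);  Slide(v+td)
  C: else:
       choose at most n+1 directions d ∈ D such that the convex hull
         of their vectors ∇ℓ_d + qv contains 0
       call at (v,d) for each of them
       if each call returns the gradient ∇ℓ_d: return v
  Update
}
```

In case B the step $t$ can be chosen without a call, since the answer describes $f$ on $v+[0,\hat\tau)d$.

The choice in case C is always possible. Otherwise, by Carathéodory's theorem, Lemma 3.3 would apply to $G=\{\ell_d:d\in\mathcal D\}$ and $H=H_1$. It would give a direction $d\in\mathcal D$ with $(\nabla\ell_d+qv)^\top d<0$, which is case B.

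**Lemma 5.2 (Progress).** *Consider a round in which Algorithm 5.1 does not stop. In case A it makes one call, whose answer surprises at least the fraction $\varepsilon/2$ of $\mathcal P$. In cases B and C it makes at most $2n+2$ calls, whose answers surprise at least $1/8$ of $\mathcal P$.*

*Proof.* The numbers of calls follow from Lemma 3.2. Recall that $\mathcal P'$ is at least half of $\mathcal P$.

*Case A.* Let $\ell$ be the returned piece. If $\ell\notin H_0$, then more than the fraction $\varepsilon$ of $\mathcal P'$ does not know $\ell$ and is surprised by Lemma 4.1(ii). If $\ell\in H_0$, then $\ell$ is not a forecast for $d$. So more than half of $\mathcal P'$ is surprised by the observed slope.

For the other cases, let $d\in\mathcal D$ have a forecast. All of $\mathcal P'$ knows $T$. At most the fraction $(n+1)\varepsilon=1/4$ fails to know one of the further functions in the description of $d$. Hence at least a quarter of $\mathcal P'$ knows the whole description and expects the forecast slope. By Lemma 4.1(iii),

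$$\text{any slope } f'(v;d)\ne\nabla\ell_d^\top d\ \text{ surprises at least a quarter of }\mathcal P'. \tag{6}$$

*Case B.* If $f(v)\ne y$, all of $\mathcal P'$ is surprised. If the slope differs from its forecast, (6) applies. Otherwise $d$ is a descent direction. The slide then returns a list $T'$ and a value $y'=f(v(T'))$ with

$$y'+\tfrac q2\|v(T')\|^2<y+\tfrac q2\|v\|^2 .$$

By the choice of $(T,y)$, the pair $(T',y')$ is not supported. So more than half of $\mathcal P$ either does not know some piece in $T'$ or does not expect the value $y'$. All these hypotheses are surprised.

*Case C.* Some call returns a piece $\ell$ with $\nabla\ell\ne\nabla\ell_d$. If the slopes along $d$ differ, (6) applies. If they agree, then $\ell\notin H_1$, because $d$ separates $H_1$. In that case more than half of $\mathcal P'$ does not know $\ell$ and is surprised. □

**Theorem 5.3 (Polynomial oracle complexity).** *For all $n,s\ge1$ and $q\ge0$ there is a deterministic method that makes*

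$$O\bigl(\min(n,s)^2\,s^3\bigr)$$

*gray-box calls on every $f\in\mathcal F(n,s)$, with an absolute implied constant. It ends in one of two ways:*

*(a) with a point $v$ and at most $n+1$ gradients $g_i\in\partial^Lf(v)$ such that $0\in\operatorname{conv}\{g_i\}+qv$;*

*(b) only if $q=0$, with a ray along which $f$ tends to $-\infty$.*

*Proof.* Algorithm 5.1 can stop only with (a) or (b). By Lemma 5.2, a round of type A reduces the weight by the factor $1-1/(16(n+1))$. A round of type B or C that does not stop reduces it by the factor $15/16$.

In each case the logarithm of the weight drops by at least $1/(32(n+1))$ per call. The weight never falls below $1$. By (5), the number of calls is therefore at most

$$32(n+1)\ln w_0+4n+3=O(n^2sp).$$

For $n\le s+1$ we have $p=O(s^2)$, which proves the theorem in that range.

Now let $n>m=s+1$. The function $f$ depends only on the projection of $x$ onto the span $E$ of $a$ and the rows of $Z$. This space has dimension at most $m$ and contains all gradients.

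Make a preliminary call at $0$, and stop if it returns $g=0$. From then on maintain an orthonormal basis $u_1,\dots,u_r$ of the span of all returned gradients, extending it when necessary. At any time it can be completed to a matrix $Q=(u_1,\dots,u_m)$ with orthonormal columns whose range contains $E$. Then

$$\tilde f(\xi)=f(Q\xi)\in\mathcal F(m,s),\qquad f(x)=\tilde f(Q^\top x).$$

Calls with point and direction in $\mathbb R^r\times\{0\}$ can be put to $f$ without knowing the completion. Their answers, with gradients expressed in the extended basis, are valid for $\tilde f$ under every later completion. Thus the set $S$ of consistent coefficient vectors remains nonempty.

Run Algorithm 5.1 for $\mathcal F(m,s)$ with the following restrictions. Admit in supported pairs, $H_0$ and $H_1$ only functions with gradients in the current space $\mathbb R^r\times\{0\}$. Replace the last $m-r$ components of $\zeta_j$ by zero, and begin each slide with the direction $u_1$.

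All calls then lie in the current space, and Lemma 3.3 holds in that space. Including all $m$ truncations in Lemma 3.4 does not change its bound. The proof of Lemma 5.2 applies to each round in which $r$ does not grow. There are at most $m$ other rounds, and they do not increase the weight. Hence $O(m^2s^3)$ calls suffice. Both (a) and (b) transfer from $\tilde f$ to $f$. □

## 6 The convex case from function values alone

The ramp in Proposition 2.1 is nonconvex. For $q>0$ this is essential, since the same weights give a polynomial bound for convex functions with the weakest black box.

**Theorem 6.1 (Values suffice under convexity).** *Let $q>0$. A deterministic method finds the exact minimizer of $\hat f$, for every convex $f\in\mathcal F(n,s)$, from $O(n^2s(n+s)^2)$ function values.*

*Proof.* We now classify the coefficient vectors of convex functions by the set

$$\mathcal E=\{\sigma:f_\sigma\le f\text{ on }\mathbb R^n\}.$$

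Convexity gives $f=\max_{\sigma\in\mathcal E}f_\sigma$. By (2), $\sigma\notin\mathcal E$ if and only if, for some $\rho$, the system

$$\rho_iz_{\rho,i}(x)\ge0\quad(1\le i\le s),\qquad f_\sigma(x)>f_\rho(x)$$

is solvable. Homogenize it with an additional positive variable. Solvability is then determined by the signs of the minors of its matrix, since these determine the oriented matroid of the rows [2, Chap. 3]. There are $2^{O(n+s)}$ such minors in all, of degree $O(ns)$ in $\theta$. Hence the number of classes and the initial weight are both $2^{O(p(n+s))}$.

Use hypotheses and updates as in Section 4 with these classes, but let $h$ know a function only through a signature $\sigma\in\mathcal E$. Call $x$ *generic* if two conditions hold:

- Distinct functions known by members of the population have distinct values at $x$.
- For each hypothesis and each $\sigma\in\mathcal E$ such that $f_\sigma$ is not constant on $W$, the polynomial $f_\sigma(x;\cdot)$ is not constant on $W$ either.

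This excludes finitely many proper affine subspaces.

Suppose that $h$ expects $f(x)=y$ at a generic $x$. Then $\prod_{\sigma\in\mathcal E}(f_\sigma(x;\cdot)-y)$ vanishes on $W$, and so does one of its factors. Thus $h$ knows a function with value $y$ at $x$. Moreover $h$ covers some $\theta$ with $f(x;\theta)=y$, so no function known by $h$ exceeds $y$ at $x$.

Let $\varphi$ be the maximum of the functions known by at least half of the population, with $\varphi=-\infty$ if there are none. We claim:

$$\text{at a generic } x,\text{ any value } y\ne\varphi(x)\text{ surprises at least half of the population.} \tag{7}$$

If $y<\varphi(x)$, every hypothesis that knows a function attaining $\varphi(x)$ is surprised. If $y>\varphi(x)$, the hypotheses expecting $y$ all know the same function, and that function is known by less than half of the population. This proves (7).

If $\varphi=-\infty$, a round consists of one evaluation at a generic point. Otherwise let $v$ minimize $\varphi+\frac q2\|\cdot\|^2$. There are at most $n+1$ pieces $\ell_i$ of $\varphi$, active at $v$, with $0\in\operatorname{conv}\{\nabla\ell_i\}+qv$. For each $i$, evaluate $f$ at $n+2$ generic points: the vertices and one interior point of a simplex on which $\varphi=\ell_i$. If some value differs from $\varphi$, end the round.

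Otherwise the convex function $f-\ell_i$ vanishes on that simplex and is therefore nonnegative everywhere. It follows that $\hat f\ge\varphi(v)+\frac q2\|v\|^2$ on $\mathbb R^n$. Evaluate $f(v)$. If $f(v)=\varphi(v)$, then $v$ is the minimizer.

If $f(v)>\varphi(v)$, choose a simplex containing $v$ with generic vertices, so small that $\varphi<f(v)$ at all of them. Evaluate $f$ at these vertices. By convexity, one of the values exceeds $\varphi$.

By (7), each round that does not find the minimizer reduces the weight by the factor $3/4$. So there are $O(p(n+s))$ rounds, each with $O(n^2)$ evaluations. □

## 7 A cubic lower bound

The hard functions hide a string of signs in nested intervals, as in [3, 18]. What needs work is to fit order $s^3$ signs into a program with $s$ absolute values that is exact at every point and defines a convex function. We use bit extraction and table lookup from the theory of ReLU networks [1, 19].

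Let $K\ge2$, $N=K^3+1$ and $\omega\in\{\pm1\}^N$. For $x\in\mathbb R$ define

$$y_0=x,\qquad y_k=4y_{k-1}-2\omega_k,\qquad V_k=16^{-k}(|y_k|-1),$$

$$f_\omega=\max\{0,V_0,\dots,V_N\}.$$

The function $f_\omega$ is convex. Put $I_k=\{x:|y_k|<2\}$. Let $\kappa=\kappa(x)$ be the first $k$ with $x\notin I_k$, or $N+1$ if there is none. Terms with indices outside $\{0,\dots,N\}$ are omitted below.

**Lemma 7.1 (Local structure).**

*(i) We have $I_{k+1}\subset\{|y_k|<1\}\subset I_k$. Given $\omega_1,\dots,\omega_k$, the two possible intervals $I_{k+1}$ are disjoint.*

*(ii) In a neighborhood of $x$ we have $f_\omega=\max\{0,V_{\kappa-1},V_\kappa\}$.*

*(iii) If $\kappa<N$, the answer to any call at $x$ is determined by $\omega_1,\dots,\omega_{\kappa+1}$.*

*Proof.* (i): The interval $I_{k+1}$ is $\{0<y_k<1\}$ or $\{-1<y_k<0\}$, according to the sign $\omega_{k+1}$.

(ii): By (i), $V_k(x)<0$ for $k\le\kappa-2$. For $k\ge\kappa$ we have $|y_k|\ge2$, and hence

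$$V_{k+1}\le16^{-k-1}(4|y_k|+1)<16^{-k}(|y_k|-1)=V_k .$$

These strict inequalities persist near $x$.

(iii): The value and the gradient are determined by (ii). Since $V_\kappa(x)>0$, the returned piece $\ell$ is a branch of $V_{\kappa-1}$ or of $V_\kappa$. It is therefore negative on $I_{\kappa+1}$, where $f_\omega\ge0$. Outside $I_{\kappa+1}$ we have $f_\omega=\max\{0,V_0,\dots,V_{\kappa+1}\}$ by (ii). So the set $\{f_\omega=\ell\}$ depends only on $\omega_1,\dots,\omega_{\kappa+1}$, and it determines $\hat\tau$. □

**Lemma 7.2 (Short programs).** *There is an absolute constant $C$ such that $f_\omega\in\mathcal F(1,CK)$ for all $K$ and $\omega$.*

*Proof.* We count absolute values, maxima and minima, since affine operations are free. First let $|x|\le2$. For $0\le i,j<K$ put $\mu=iK^2+jK$ and

$$F_{ij}=\max\{V_\mu,\dots,V_{\mu+K+1}\}\le f_\omega .$$

*Step 1: evaluating a prescribed block.* We construct a program $G(x,\xi,\eta)$ with $\xi,\eta\in\mathbb R^K$ and $O(K)$ operations such that $G(x,e_i,e_j)=F_{ij}(x)$. It uses

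$$\operatorname{sel}(\xi,u)=\sum_i\max\{-R\xi_i,\min\{u_i,R\xi_i\}\}.$$

This costs $2K$ operations and equals $u_i$ if $\xi=e_i$ and $|u_i|\le R$. We take $R$ large enough for all values selected below when $|x|\le2$ and $\xi,\eta$ are unit vectors.

There are constants $C_{ij}$ with $y_{iK^2+jK}=4^{jK}y_{iK^2}-C_{ij}$. Compute

$$Y_j=4^{jK}\operatorname{sel}\bigl(\xi,(y_{iK^2})_i\bigr)-\sum_iC_{ij}\xi_i\qquad(0\le j<K), \tag{8}$$

using the same selection for all $j$. With the constants $t_{ij}=\sum_{l=1}^{K+1}2\cdot4^{-l}\omega_{\mu+l}$, compute

$$Y=\operatorname{sel}\bigl(\eta,(Y_j)_j\bigr),\qquad t=\operatorname{sel}\Bigl(\eta,\bigl(\textstyle\sum_it_{ij}\xi_i\bigr)_j\Bigr).$$

For $(\xi,\eta)=(e_i,e_j)$ this gives $Y=y_\mu$ and $t=t_{ij}$. The leading term of $t$ is $\omega_{\mu+1}/2$, and the rest has modulus at most $1/6$. Hence $K+1$ repetitions of

$$o=\max\{-1,\min\{3t,1\}\},\qquad t\leftarrow4t-2o,\qquad Y\leftarrow4Y-2o$$

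produce $y_{\mu+1},\dots,y_{\mu+K+1}$. From these we form $\max_{0\le l\le K+1}16^{-l}(|y_{\mu+l}|-1)$. Two more selections multiply this number by $16^{-jK}$ and by $16^{-iK^2}$, which yields $F_{ij}(x)$.

*Step 2: making other inputs harmless.* The PL function $G$ has a Lipschitz constant $\Lambda$ with respect to the $\ell_1$-norm. A vector $\xi$ in the standard simplex has $\ell_1$-distance $2(1-\max_i\xi_i)$ from the nearest unit vector. Therefore

$$\tilde G=G-2\Lambda\bigl(2-\max_i\xi_i-\max_j\eta_j\bigr)$$

is at most $f_\omega(x)$ whenever $\xi$ and $\eta$ lie in the simplex. At unit vectors it equals $F_{ij}(x)$.

*Step 3: locating the block.* For $r\in\{1,\frac32\}$ let

$$\psi_r(y)=\max\{0,\min\{1,\,2r+1-2|y|\}\}.$$

This equals $1$ for $|y|\le r$ and $0$ for $|y|\ge r+\frac12$. Given $u\in\mathbb R^K$, put

$$\pi_0=1,\qquad \pi_j=\min\{\pi_{j-1},\psi_r(u_j)\}\quad(1\le j<K),\qquad \pi_K=0 .$$

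Then $\operatorname{loc}_r(u)=(\pi_j-\pi_{j+1})_j$ lies in the simplex. Take $\xi=\operatorname{loc}_r((y_{iK^2})_i)$, compute (8), and take $\eta=\operatorname{loc}_r((Y_j)_j)$. Substitution into $\tilde G$ gives a function $G_r(x)\le f_\omega(x)$ that costs $O(K)$ operations.

Fix $x$. By Lemma 7.1(i), at most one $k$ satisfies $1<|y_k|<2$. So for at least one of the two values of $r$, all $\psi_r(y_k)$ lie in $\{0,1\}$. They equal $1$ for $k\le\kappa-2$ and $0$ for $k\ge\kappa$.

For this $r$ we get $\xi=e_i$ and $\eta=e_j$. Here $\mu=iK^2+jK$ is the largest multiple of $K$ below $K^3$ with $\psi_r(y_\mu)=1$, or $0$ if there is none. Consequently $\mu=0$ or $\mu\le\kappa-1$. Likewise $\mu+K+1=N$ or $\mu+K+1\ge\kappa$. The block thus contains the terms $V_{\kappa-1}$ and $V_\kappa$ of Lemma 7.1(ii), and

$$f_\omega=\max\{0,G_1,G_{3/2}\}\qquad\text{on }[-2,2].$$

Finally, $f_\omega(x)=|x|-1$ for $|x|\ge2$. On the whole line we therefore have

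$$f_\omega(x)=\max\bigl\{|x|-1,\ f_\omega(\max\{-2,\min\{x,2\}\})\bigr\},$$

which costs four more operations. □

**Theorem 7.3 (Cubic lower bound).** *There are absolute constants $c_0>0$ and $s_0$ such that the following holds for all $n\ge1$, $s\ge s_0$ and $q\ge0$. Suppose a randomized method makes at most $t$ gray-box calls. Suppose also that it finds a stationary point of $\hat f$ with probability at least $2/3$ for every convex nonnegative $f\in\mathcal F(n,s)$. Then $t\ge c_0s^3$.*

*Proof.* Take $K=\lfloor s/C\rfloor$ and $f(x)=(1+q)4^Nf_\omega(x_1)$. This function vanishes exactly where $|y_N(x_1)|\le1$, which is an interval inside $I_N\subset(-1,1)$. Outside that interval its slope in $x_1$ has modulus at least $1+q$. Hence every stationary point of $\hat f$ has $x_1\in I_N$. For calls with $d_1=0$ we let the oracle return the gradient on the right of $x_1$.

Let $\omega$ be uniform. By averaging, it suffices to consider a deterministic method. We strengthen the oracle as follows. If $j$ signs have been disclosed, a call at $x$ discloses the first

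$$j'=\min\{N,\ \max\{j,\kappa(x_1)\}+1\}$$

signs. By Lemma 7.1(iii), these determine the ordinary answer. The index $j'$ is a stopping time for the sequence $\omega$, so the remaining signs stay independent and uniform.

By Lemma 7.1(i), the conditional probability that $x_1\in I_{j+i}$ is at most $2^{-i}$. Thus the conditional expectation of $j'-j$ is at most $1+\sum_{i\ge0}2^{-i}=3$.

After $t$ calls, all signs have therefore been disclosed with probability at most $3t/N$. If one is still hidden, the output has $x_1\in I_N$ with probability at most $1/2$. So the success probability is at most $\frac12+\frac{3t}{2N}$, and success with probability $2/3$ requires $t\ge N/9$. □

**Corollary 7.4 (Fixed dimension).** *Fix $n\ge1$ and $q>0$. The worst-case number of gray-box calls needed to find a stationary point of $\hat f$ for $f\in\mathcal F(n,s)$ is $\Theta(s^3)$, for deterministic methods and for randomized methods with success probability $2/3$. For convex $f$ the same order holds, both for gray-box calls and for function values alone.*

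*Proof.* Combine Theorems 5.3, 6.1 and 7.3, noting that a gray-box call includes the function value. □

## 8 Conclusion and Outlook

Measured in calls, the gray box of [8] makes exact stationarity a polynomial problem in the size of the hidden program. The bound does not depend on the magnitude, precision or degeneracy of the coefficients, and its cubic order in fixed dimension is optimal.

The results also show where the benefit of the interface lies. For convex objectives with a positive proximal term, function values already achieve the optimal order in fixed dimension. For nonconvex objectives no local oracle gives any bound, and the critical multiplier closes that gap. Local minimizers can still require exponentially many calls.

Two questions remain. Our upper and lower bounds differ by the factor $\min(n,s)^2$, and we do not know how much of it is necessary. Also, Algorithm 5.1 manipulates exponentially many varieties in exact arithmetic, so it is not a practical method. It would be interesting to identify classes of abs-normal forms for which a polynomial number of calls can be combined with efficient computation between them.

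## References

[1] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20(63):1–17, 2019.

[2] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*. 2nd ed. Cambridge University Press, 1999.

[3] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 63(7):4709–4724, 2017.

[4] H. Chase and J. Freitag. Model theory and machine learning. *Bull. Symb. Log.*, 25(3):319–332, 2019.

[5] D. Dadush, L. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. In *Proc. SODA*, 2022.

[6] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18:131–148, 1995.

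[7] A. Griewank and A. Walther. Finite convergence of an active signature method to local minima of piecewise linear functions. *Optim. Methods Softw.*, 34(5):1035–1055, 2019.

[8] A. Griewank, A. Walther, S. Fiege, and T. Bosse. On Lipschitz optimization based on gray-box piecewise linearization. *Math. Program.*, 158:383–415, 2016.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[11] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 24:239–277, 1983.

[12] H. Jiang. Minimizing convex functions with rational minimizers. *J. ACM*, 70(1), 2023.

[13] I. Komargodski, M. Naor, and E. Yogev. White-box vs. black-box complexity of search problems: Ramsey and graph property testing. *J. ACM*, 66(5), 2019.

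[14] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[15] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.*, 23(314):1–44, 2022.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2:285–318, 1988.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Proc. COLT*, 2018.

[20] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proc. ICML*, 2020.
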